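# Apple Tasting: Sharp Constants and the Limits of the Effective Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In apple tasting, an online binary classifier sees a label only after predicting "1". Raman, Subedi, Raman and Tewari (2024) showed that a class of Effective width $w+1\ge 2$ has minimax expected mistakes $\Theta(\sqrt{wT})$ in the realizable setting. We determine how far this characterization can be sharpened. Let $c_0=0$ and $c_w(c_w-c_{w-1})=2$. Against an adaptive adversary, *every* such class has minimax value $(c_w+o(1))\sqrt T$. Against an oblivious adversary, the value lies between $c_w\sqrt{T/2}$ and $c_w\sqrt T$ to leading order. The upper constant is optimal for every $w$, and the lower constant is optimal as $w\to\infty$. No other dimension can close this gap, because for some classes the value divided by $\sqrt T$ does not converge. We also obtain exact asymptotics for prediction with $N$ experts. Finally, we show that the trichotomy of rates fails for deterministic learners: every regular rate between $\sqrt T$ and $\sqrt{T\log T}$ occurs at Effective width at most $3$.

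## 1 Introduction

Online binary classification is a game of $T$ rounds. In each round, an adversary chooses an instance and a label, and the learner predicts the label from the instance. Under *apple tasting* feedback (Helmbold et al., 2000), the label is revealed only when the prediction is $1$. A lender, for example, learns whether an applicant repays only by granting the loan. The learner must therefore pay for information with false positives, while its false negatives go unnoticed.

Raman et al. (2024) introduced the *Effective width* $\mathrm W(\mathcal H)$ to describe this trade-off in the realizable setting. They proved that the minimax expected number of mistakes $\mathrm M(T,\mathcal H)$ is $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$. In the middle case, with $w=\mathrm W(\mathcal H)-1$ and $T\ge w$, their bounds read

$$\tfrac18\sqrt{wT}\;\le\;\mathrm M(T,\mathcal H)\;\le\;2\sqrt{wT}+O_{\mathcal H}(1).$$

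The lower bound of Helmbold et al. (2000) gives $1/4$ in place of $1/8$, which leaves a factor of $8$. Under full information, by contrast, the optimal deterministic and randomized mistake bounds are given exactly by combinatorial dimensions (Littlestone, 1988; Filmus et al., 2023). We ask whether the Effective width, or any other parameter, can do the same for apple tasting. The answer involves the sequence

$$c_0=0,\qquad c_w=\tfrac12\Bigl(c_{w-1}+\sqrt{c_{w-1}^2+8}\Bigr),$$

for which $c_1=\sqrt2$, $c_2\approx2.288$, $c_3\approx2.963$ and $c_w\sim2\sqrt w$. Our main contributions are the following.

1. For every class of Effective width $w+1$, the minimax value against an adaptive adversary is $(c_w+o(1))\sqrt T$. Against an oblivious adversary, which is the model of Raman et al., it is asymptotically smaller by a factor of at most $\sqrt2$.
2. The factor $\sqrt2$ is optimal, even if the Littlestone dimension and all Apple Littlestone dimensions are given as well.
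3. For prediction with $T^\gamma$ experts, where $2\gamma$ is not an integer, the minimax value is $(c_{\lfloor2\gamma\rfloor}+o(1))\sqrt T$. The leading constant is thus a step function of $\gamma$. We also find it for superpolynomially many experts.
4. There are classes of finite Effective width for which $\mathrm M(T,\mathcal H)/\sqrt T$ has no limit. Hence no parameter of the class gives the leading constant in general.
5. For deterministic learners, the Effective width does not even give the rate. Rates such as $\sqrt{T\log\log T}$ and $\sqrt{T\log^\theta T}$, for every $\theta\in[0,1]$, all occur at Effective width at most $3$.

To prove (1), we use the potential $c_k\sqrt\tau$ for both players, where $k$ is the remaining width and $\tau$ is the remaining time. To prove (2) and (3), we construct finite gadgets on which an oblivious adversary does almost as well as an adaptive one. For (4) and (5), we use set systems that are globally random but locally sparse. Such a system is hard only when the horizon is long enough to traverse it, so the difficulty of one class can vary with $T$.

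### 1.1 Related Works

Helmbold et al. (2000) convert a full-information learner into an apple tasting learner by tasting at random at a fixed rate. Our upper bound is their conversion with a state-dependent rate, applied to the full-information learner of Raman et al. (2024). Helmbold et al. also determine the value for $N$ experts up to constant factors. The idea of repeating instances along a path of an Apple Littlestone tree is due to Raman et al. We choose the labels and block lengths so that no waiting time helps the learner.

Chase and Mehalel (2025) show that deterministic learners can achieve $O(\sqrt{\mathrm L(\mathcal H)T\log T})$ mistakes, and that a random class makes this tight. Their classification leaves the logarithmic factor undetermined for individual classes. Section 5 builds on their exponential-weights rule and their use of random classes. Devale et al. (2026) classify rates when the learner chooses the order of the instances. Filmus et al. (2024) compare oblivious and adaptive adversaries under bandit feedback.

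We borrow several standard tools: the deletion method (Erdős, 1959), small sample spaces that imitate product distributions (Even et al., 1998), and clustering with a random radius (Bartal, 1996; Călinescu et al., 2005). The closure step in Section 5 resembles online routing in expanders (Feldman et al., 1988).

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a hypothesis class. We identify a hypothesis with the set of instances that it labels $1$. We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. For $k\ge1$, let

$$\Delta_k:=c_k-c_{k-1}=2/c_k .$$

Then $c_k^2-c_{k-1}^2=4-4/c_k^2\in[2,4)$. Summing gives $2k\le c_k^2\le4k$. Substituting the lower bound back gives $c_k^2\ge4k-2-2\ln k$.

### 2.2 Learners and Adversaries

In round $t\in[T]$, the adversary fixes $(x_t,y_t)$ and reveals $x_t$. The learner, who knows $T$, either *tastes* (predicts $1$ and sees $y_t$) or *rejects* (predicts $0$ and sees nothing). The stream must be *realizable*, meaning that it is consistent with some $h\in\mathcal H$.

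An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary may use the predictions of rounds $1,\dots,t-1$ to choose $(x_t,y_t)$. We write $\mathrm M(T,\mathcal H)$ and $\mathrm M^{\rm ad}(T,\mathcal H)$ for the minimax expected number of mistakes of randomized learners against these two adversaries. We write $\mathrm M^{\det}(T,\mathcal H)$ for the minimax number of mistakes of deterministic learners. Clearly $\mathrm M\le\mathrm M^{\rm ad}\le\mathrm M^{\det}$.

### 2.3 Trees and Combinatorial Dimensions

The next two definitions are from Raman et al. (2024).

**Definition 1 (Apple Littlestone dimension).** Take a complete binary tree of depth $d$. Label its internal nodes by instances, and the two edges leaving each node by $0$ and $1$. Cutting every path after its $k$-th edge labeled $1$ gives an *AL tree* of width $k$ and depth $d$. It is *shattered* if every root-to-leaf path is consistent with some $h\in\mathcal H$. We let $\mathrm{AL}_k(\mathcal H)$ be the supremum of the depths of shattered AL trees of width $k$.

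The Littlestone dimension $\mathrm L(\mathcal H)$ is the same supremum over uncut trees.

**Definition 2 (Effective width).** $\mathrm W(\mathcal H)$ is the least $k\ge1$ with $\mathrm{AL}_k(\mathcal H)<\infty$, or $\infty$ if there is none.

**Lemma 1.** *Let $w\ge0$, and consider deterministic full-information learners on realizable streams.*

*(i) If $\mathrm{AL}_{w+1}(\mathcal H)<\infty$, some learner makes at most $w$ false negatives and at most $\mathrm{AL}_{w+1}(\mathcal H)$ false positives.*

*(ii) If some learner makes at most $w$ false negatives and at most $D$ false positives, then $\mathrm{AL}_k(\mathcal H)\le w+D$ for all $k>w$.*

*Proof.* Part (i) is proved by Raman et al. (2024, Section 3.1). For (ii), walk down a shattered tree of width $k$ and depth $d$, always contradicting the learner. The walk takes at most $w<k$ edges labeled $1$, so it has length $d$. Every step is a mistake, so $d\le w+D$. ∎

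## 3 Sharp Constants for Randomized Learners

Our main result is the following.

**Theorem 2 (Sharp Constants).** *Let $2\le\mathrm W(\mathcal H)<\infty$ and $w=\mathrm W(\mathcal H)-1$. As $T\to\infty$,*

$$\Bigl(\frac{c_w}{\sqrt2}-o(1)\Bigr)\sqrt T\;\le\;\mathrm M(T,\mathcal H)\;\le\;\mathrm M^{\rm ad}(T,\mathcal H)=(c_w+o(1))\sqrt T .$$

The remaining factor reflects a real difference between classes.

**Theorem 3 (Optimality).** *Let $w\ge1$ and $\varepsilon\in(0,\frac12)$. There are classes $\mathcal H_1,\mathcal H_2$ of Effective width $w+1$, with the same Littlestone dimension and the same $\mathrm{AL}_k$ for every $k$, such that*

$$\mathrm M(T,\mathcal H_1)\le\sqrt{2wT}+O(1)\qquad\text{and}\qquad\mathrm M(T,\mathcal H_2)\ge(1-2\varepsilon)c_w\sqrt T-O(1).$$

Thus $c_w$ is the best possible upper constant at every width. Since $c_w/\sqrt2\sim\sqrt{2w}$, the lower constant is the best possible as $w\to\infty$. The class $\mathcal H_1$ also shows that the advantage of an adaptive adversary can approach $\sqrt2$.

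The same bounds apply to classes that grow with the horizon. Let $\mathrm M(T,N)$ be the largest value of $\mathrm M(T,\mathcal H)$ over classes with $|\mathcal H|\le N$. This is the value of realizable prediction with $N$ experts.

**Theorem 4 (Experts).** *As $T\to\infty$, the following hold.*

*(i) If $N=\lceil T^\gamma\rceil$ for a fixed $\gamma>0$ with $2\gamma\notin\mathbb N$, then $\mathrm M(T,N)=(c_{\lfloor2\gamma\rfloor}+o(1))\sqrt T$.*

*(ii) If $\ln N/\ln T\to\infty$ and $\ln N=o(T)$, then*

$$\mathrm M(T,N)=(1+o(1))\sqrt{\frac{8T\ln N}{\ln(T/\ln N)}}.$$

### 3.1 Upper Bounds for Randomized Learners

We prove a non-asymptotic form of the upper bound in Theorem 2.

**Lemma 5.** *For every $\mathcal H$, $T$ and $w\ge0$, we have $\mathrm M^{\rm ad}(T,\mathcal H)\le\mathrm{AL}_{w+1}(\mathcal H)+c_w\sqrt T$.*

*Proof.* Assume that $\mathrm{AL}_{w+1}(\mathcal H)<\infty$, and let $\mathcal B$ be the learner of Lemma 1(i).

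> **Algorithm 1.** Start with $k=w$. In round $t$, let $\tau=T-t+1$ and let $\xi_t$ be the prediction of $\mathcal B$ on $x_t$.
> 1. If $\xi_t=1$, taste. If $\xi_t=0$ and $k=0$, reject.
> 2. If $\xi_t=0$ and $k\ge1$, taste with probability $p=1/(1+\Delta_k\sqrt\tau)$.
> 3. After a taste, pass $(x_t,y_t)$ to $\mathcal B$. If also $\xi_t=0$ and $y_t=1$, decrease $k$ by one.

The rounds with $\xi_t=1$ contribute at most $\mathrm{AL}_{w+1}(\mathcal H)$ mistakes. If $\xi_t=0$ and $k=0$, then $y_t=0$. Otherwise, the tasted examples followed by $(x_t,y_t)$ would force $w+1$ false negatives on $\mathcal B$.

We charge the other rounds to the potential $c_k\sqrt\tau$, which starts at $c_w\sqrt T$ and never increases. Condition on the past and on $(x_t,y_t)$. If $y_t=0$, the probability of a mistake is

$$p\le\frac{c_k}{2\sqrt\tau}\le c_k\bigl(\sqrt\tau-\sqrt{\tau-1}\bigr).$$

If $y_t=1$, it is $1-p=p\Delta_k\sqrt\tau$, and with probability $p$ the potential falls by at least $\Delta_k\sqrt\tau$. In both cases, the probability of a mistake is at most the expected decrease of the potential. Summing over $t$ completes the proof. ∎

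### 3.2 Lower Bounds for Every Class

We build hard streams from short pieces. Each piece charges the learner for the time and the width that it uses.

**Definition 3 (Episode).** An *$(\alpha,\beta,\Gamma)$-episode of scale $b$* is a randomized strategy of the adversary that draws a bit $Z$ and plays a random number $\ell\in[1,\Gamma b]$ of rounds, such that every deterministic learner satisfies

$$\mathbb E[\text{mistakes}]\;\ge\;\frac\alpha b\,\mathbb E[\ell]+\beta b\,\mathbb E[Z].\tag{1}$$

The bit $Z$ records whether the episode uses a unit of width.

**Lemma 6.** *Fix $\alpha,\beta,\Gamma,b_0>0$ and $0<\lambda<\sqrt{\alpha\beta}$. There is a constant $C\ge1$ such that the following holds for all $w,T\ge1$. Suppose that, until $w$ of its episodes have had $Z=1$, the adversary can append an $(\alpha,\beta,\Gamma)$-episode of any integer scale $b\ge b_0$ and keep the stream realizable. Then it can force*

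$$\lambda c_w\sqrt T-Cw$$

*expected mistakes. Its strategy is oblivious if the episodes are. It needs at most $T$ episodes, and at most $C\sqrt{wT}$ episodes if $\ell\ge b$ always holds.*

*Proof.* Let $\tau$ be the number of remaining rounds, and let $k$ be $w$ minus the number of past episodes with $Z=1$. Fix a large constant $\tau_0$. While $k\ge1$ and $\tau\ge\tau_0w$, play an episode of scale

$$b=\lceil\lambda u/\beta\rceil,\qquad\text{where }u=\Delta_k\sqrt\tau .$$

Afterwards, complete the stream with any consistent examples.

We have $\sqrt{\tau_0}\le\sqrt{\tau/w}\le u\le\sqrt{2\tau}$. So for large $\tau_0$, we get $b\ge b_0$, $\Gamma b<\tau$ and

$$\frac{\lambda c_kb}{2\sqrt{\tau-\Gamma b}}=\frac{\lambda b}{u}\sqrt{\frac{\tau}{\tau-\Gamma b}}\le\alpha .$$

Indeed, as $\tau_0\to\infty$, the middle expression tends to $\lambda^2/\beta<\alpha$ uniformly in $w$, $k$ and $\tau$. During the episode, the potential $\lambda c_k\sqrt\tau$ therefore falls by

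$$\lambda c_k\bigl(\sqrt\tau-\sqrt{\tau-\ell}\bigr)+Z\lambda\Delta_k\sqrt{\tau-\ell}\;\le\;\frac\alpha b\,\ell+\beta bZ .$$

Condition on the past and on all of the learner's coins. By (1), the expected number of mistakes in the episode is at least the expected decrease of the potential. The potential starts at $\lambda c_w\sqrt T$ and ends at most at $\lambda c_w\sqrt{\tau_0w}\le2\lambda\sqrt{\tau_0}\,w$. This gives the bound.

If the episodes are oblivious, the distribution of the stream does not depend on the learner's predictions, so some fixed stream is at least as hard. Finally, if $\ell\ge b$, each episode decreases $\sqrt\tau$ by at least $b/(2\sqrt\tau)\ge\lambda/(2\beta\sqrt w)$. This bounds the number of episodes. ∎

*Proof of Theorem 2.* Lemma 5 gives the upper bound. Since $\mathrm{AL}_w(\mathcal H)=\infty$, there is a shattered AL tree of width $w$ and depth $T$. The adversary walks down it, using one node per episode. It draws $Z$ with $\mathbb P(Z=1)=1/(b+1)$, repeats the node's instance with label $Z$, and then follows the edge labeled $Z$. The stream stays realizable.

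For a deterministic learner, let $r$ be the number of copies that it would reject before first tasting, capped at the maximum length of the episode. This number does not depend on $Z$. It remains to choose the length.

*Oblivious episodes.* If $Z=1$, let $\ell=b$. If $Z=0$, let $\ell$ be uniform on $[b]$. Whatever the value of $r$, the expected number of mistakes is at least

$$\frac{r}{b+1}+\frac b{b+1}\cdot\frac{b-r}b=\frac b{b+1}.$$

Moreover, $\mathbb E[\ell]=\frac b{b+1}\cdot\frac{b+3}2$ and $b\,\mathbb E[Z]=\frac b{b+1}$. Hence (1) holds with $\beta=\frac12$ and any $\alpha<1$, once $b$ is large. Lemma 6 applies with any $\lambda<1/\sqrt2$.

*Adaptive episodes.* Fix $\alpha=\beta<1$ and an integer $\Gamma$ with $\alpha(\Gamma+1)<\Gamma$. Repeat the instance until the learner tastes it or $\Gamma b$ copies have been shown. If $r<\Gamma b$, then $\ell=r+1$ and the expected number of mistakes is

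$$\frac{r+b}{b+1}=\frac{\ell}{b+1}+\frac{b-1}{b+1}.$$

If $r=\Gamma b$, then $\ell=\Gamma b$ and the expected number of mistakes is $\Gamma b/(b+1)$. For large $b$, both values are at least $\alpha\ell/b+\alpha$. Since $b\,\mathbb E[Z]<1$, this gives (1). Lemma 6 applies with any $\lambda<1$. ∎

### 3.3 Lower Bounds for the Hardest Classes

When one instance is repeated, a single taste settles its label. We now scatter the positive labels over many instances, so that the learner must keep tasting throughout an episode.

Fix $\varepsilon\in(0,\frac12)$, and put $\delta=1-e^{-\varepsilon}$ and $\rho=e^{-\varepsilon^2}$. Choose $m$ such that

$$\sum_{i=0}^{m-1}\rho^i(1+\varepsilon^2i)\ge\frac2{\varepsilon^2}.\tag{2}$$

This is possible because $e^{-\varepsilon^2x}(1+\varepsilon^2x)$ is strictly decreasing on $[0,\infty)$ and has integral $2/\varepsilon^2$. Each term is at most $1$, so $1/m\le\varepsilon^2/2<\delta$.

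**Definition 4 (Gadget).** A *gadget* has instance set $[m]\times[n]$, whose $j$-th *level* is $\{j\}\times[n]$. It consists of a finite list of subsets, called *atoms*, and a distribution $\nu$ on that list. Each atom has at most one instance in each level.

Let $\mu$ be the law of a random set that, independently in each level, contains a uniformly random instance with probability $\delta$ and no instance otherwise. For a set $S$ of instances, let $E_{S,j}$ be the event that the atom meets level $j$ and contains no element of $S$ in levels $1,\dots,j$. The gadget is *hard* if

$$\nu(E_{S,j})\ge\mu(E_{S,j})-1/m\qquad\text{for all }S\text{ and }j .$$

The simplest hard gadget is the *cube*. It has $n=1$, every subset is an atom, and $\nu=\mu$.

**Lemma 7.** *For every hard gadget, there is a constant $C\ge1$ such that the following holds for all $w,T\ge1$. If $\mathcal H$ contains all unions of at most $w$ atoms from at least $\min\{T,C\sqrt{wT}\}$ disjoint copies of the gadget, then*

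$$\mathrm M(T,\mathcal H)\ge(1-2\varepsilon)c_w\sqrt T-Cw .$$

*Proof.* We construct an oblivious episode of any scale $b\ge nm$ on a fresh copy of the gadget. The instances are shown level by level, each one $b$ times. Let $\mathbb P(Z=1)=\pi:=n/(n+b)$, so that $(1-\pi)n=\pi b$.

- If $Z=1$, show all $m$ levels, labeled by an atom drawn from $\nu$.
- If $Z=0$, show the first $J$ levels with all labels $0$, where $J\in[m]$ and $\mathbb P(J\ge j)=\rho^{j-1}$.

Fix a deterministic learner. Let $S$ be the set of instances that it tastes when shown all $m$ levels with label $0$. Let $s_j$ be the fraction of level $j$ that lies in $S$, and define

$$\sigma_i=\sum_{j\le i}s_j,\qquad P_i=\prod_{j\le i}(1-\delta s_j),\qquad F=\sum_{j=1}^ms_j\rho^{j-1}.$$

Given $Z=0$, the expected number of mistakes is at least $nF$.

Now suppose that $Z=1$. On the event $E_{S,j}$, the run agrees with the all-zero run through level $j$, so the learner makes $b$ mistakes in that level. We have $\mu(E_{S,j})=\delta(1-s_j)P_{j-1}$ and $\sum_j\delta s_jP_{j-1}=1-P_m\le1$. By hardness, the expected number of mistakes is at least

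$$b\Bigl(\delta\sum_{i=0}^{m-1}P_i-2\Bigr).\tag{3}$$

Convexity gives $1-\delta s\ge e^{-\varepsilon s}$ for $s\in[0,1]$. Therefore

$$P_i\ge e^{-\varepsilon\sigma_i}=\rho^ie^{\varepsilon^2i-\varepsilon\sigma_i}\ge\rho^i\bigl(1+\varepsilon^2i-\varepsilon\sigma_i\bigr).$$

Also $\sum_i\rho^i\sigma_i\le F\rho/(1-\rho)\le F/\varepsilon^2$. With (2), this yields $\sum_iP_i\ge2/\varepsilon^2-F/\varepsilon$. Since $\varepsilon-\varepsilon^2/2\le\delta\le\varepsilon$, the quantity (3) is at least $b(2/\varepsilon-3-F)$.

When we average over $Z$, the terms involving $F$ cancel:

$$\mathbb E[\text{mistakes}]\ge(1-\pi)nF+\pi b\,(2/\varepsilon-3-F)=\pi b\,(2/\varepsilon-3).$$

On the other hand, $b\,\mathbb E[Z]=\pi b$. Since $\mathbb E[J]\le1/(1-\rho)\le1+\varepsilon^{-2}$, we also have

$$\mathbb E[\ell]/b=(1-\pi)n\,\mathbb E[J]+\pi nm\le\pi b\,(\varepsilon^{-2}+2).$$

So (1) holds with $\beta=1/\varepsilon-3/2$ and $\alpha=\beta/(\varepsilon^{-2}+2)$. These satisfy

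$$\sqrt{\alpha\beta}=\frac{1-3\varepsilon/2}{\sqrt{1+2\varepsilon^2}}>1-2\varepsilon .$$

Since $b\le\ell\le nmb$, Lemma 6 completes the proof. ∎

### 3.4 Proofs of Theorems 3 and 4

Let $\mathcal G_m$ be the class of subsets of $\mathbb N\times[m]$ that meet at most $w$ of the rows $\{i\}\times[m]$. Each row is a copy of the cube. In particular, $\mathcal G_1$ is the class of sets of size at most $w$.

*Proof of Theorem 3.* Let $Y$ be a set of $D=wm+1$ new instances. Put $\mathcal H_1=\mathcal G_1\cup2^Y$ and $\mathcal H_2=\mathcal G_m\cup2^Y$. Lemma 7 gives the lower bound for $\mathcal H_2$.

For $\mathcal H_1$, let $a=\lceil\sqrt{2T/w}\rceil$. Taste each instance of $Y$ at its first occurrence. Reject every other instance $x$ until its $U_x$-th occurrence and taste it then, where $U_x$ is uniform on $[a]$. Once a label is known, predict it. Outside $Y$, a negative instance that occurs $n_x$ times costs at most $n_x/a$ in expectation, and a positive instance costs at most $(a-1)/2$. The total is at most

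$$D+T/a+w(a-1)/2\le D+\sqrt{2wT}.$$

It remains to compute the dimensions. Both classes have $\mathrm{AL}_k=\infty$ for $k\le w$. For $k>w$, we claim that both have $\mathrm{AL}_k=D$. The set $Y$ gives $\mathrm{AL}_k\ge D$. Conversely, take a shattered tree of width $k$, depth $d\ge2$ and root $x$. Its subtree along the edge labeled $1$ has width $k-1\ge w$ and depth $d-1$, and is shattered by the hypotheses containing $x$.

- If $x\in Y$, these hypotheses can be learned with no false negatives and at most $D-1$ false positives.
- If $x\notin Y$, predict $1$ in every row with a known positive instance, except on known negatives. This makes at most $w-1$ false negatives and at most $w(m-1)$ false positives.

In both cases, Lemma 1(ii) gives $d\le D$. Taking $k>D$ shows that both classes have Littlestone dimension $D$. ∎

*Proof of Theorem 4.* An AL tree of width $k$ and depth $d\ge k$ has at least $\binom dk\ge(d/k)^k$ leaves, and distinct leaves need distinct hypotheses. Hence $|\mathcal H|\le N$ implies $\mathrm{AL}_k(\mathcal H)\le kN^{1/k}$. By Lemma 5,

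$$\mathrm M(T,N)\le c_w\sqrt T+(w+1)N^{1/(w+1)}.\tag{4}$$

For $1\le w\le T$, restrict $\mathcal G_m$ to $r=\lceil C\sqrt{wT}\rceil$ rows, with $C$ as in Lemma 7. The resulting class has at most $\binom rw2^{mw}\le(C_1\sqrt{T/w})^w$ hypotheses, where $C$ and $C_1$ depend only on $\varepsilon$. Thus

$$\mathrm M(T,N)\ge(1-2\varepsilon)c_w\sqrt T-Cw\qquad\text{whenever }N\ge\bigl(C_1\sqrt{T/w}\bigr)^w.\tag{5}$$

For (i), take $w=\lfloor2\gamma\rfloor$, so that $w/2<\gamma<(w+1)/2$. The last term of (4) is $o(\sqrt T)$, which settles the case $w=0$. For $w\ge1$, the condition in (5) holds for large $T$. Now let $\varepsilon\to0$.

For (ii), put $Q=\ln(T/\ln N)$ and $w^*=2\ln N/Q$. Then $Q\to\infty$, $w^*\to\infty$ and $w^*=o(T)$. For $w=\Theta(w^*)$, we have $\ln\sqrt{T/w}=(\frac12+o(1))Q$ and $c_w\sim2\sqrt w$. If $w=\lceil(1+\varepsilon)w^*\rceil$, then

$$N^{1/(w+1)}\le e^{Q/(2+2\varepsilon)}=o\bigl(\sqrt{T/w}\bigr),$$

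so the last term of (4) is negligible. If $w=\lfloor(1-\varepsilon)w^*\rfloor$, the condition in (5) holds for large $T$, and $Cw=o(\sqrt{wT})$. Letting $\varepsilon\to0$ gives $\mathrm M(T,N)\sim2\sqrt{w^*T}$, as claimed. ∎

## 4 A Class with No Leading Constant

Theorem 3 leaves open whether a finer dimension gives the leading constant against oblivious adversaries. We now rule this out.

**Theorem 8 (No Leading Constant).** *For every $w\ge1$ and $\varepsilon\in(0,\frac12)$, there is a class of Effective width $w+1$ with*

$$\liminf_{T\to\infty}\frac{\mathrm M(T,\mathcal H)}{\sqrt T}\le\sqrt{\frac{8w}3}\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathrm M(T,\mathcal H)}{\sqrt T}\ge(1-2\varepsilon)c_w .$$

Since $c_3^2>8$, the limit can fail to exist at Effective width $4$. For large $w$ and small $\varepsilon$, the ratio of the two bounds approaches $\sqrt{3/2}$. Thus the Effective width determines the minimax value asymptotically within a factor $\sqrt2$, and no parameter of the class can guarantee a factor below $\sqrt{3/2}$.

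The *incidence graph* of a gadget joins each atom to its instances. We need hard gadgets whose incidence graphs are locally trees. The next lemma is proved in Appendix A.

**Lemma 9.** *There is $K=K(\varepsilon)$ such that there are hard gadgets of arbitrarily large girth in which every instance lies in at most $K$ atoms.*

*Proof of Theorem 8.* We build the class in stages, starting from $T_0'=1$. In stage $i\ge1$, do the following.

1. Take a gadget from Lemma 9 of girth greater than $2(T'_{i-1})^3+3$. Let $C_i$ be its constant in Lemma 7.
2. Choose $T_i>T'_{i-1}$ with $C_iw\le\sqrt{T_i}/i$, and add $T_i$ disjoint copies of the gadget.
3. Let $n_i$ be the total number of instances added so far. Choose $T_i'>T_i$ with $n_i\le\sqrt{T_i'}/i$.

Let $\mathcal H$ consist of all unions of at most $w$ atoms. Lemma 7 at the horizons $T_i$ gives the bound on the limit superior.

*The width.* Every hard gadget has a nonempty atom, because $\delta>1/m$. Picking one instance of such an atom from each copy shows that $\mathrm{AL}_w(\mathcal H)=\infty$.

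Call an instance *suspect* if it is not known to be negative and lies in an atom that contains a known positive instance. Consider the full-information learner that predicts $1$ exactly on suspect instances. It makes at most one false negative per atom of the target. The target has at most $wm$ instances, so the learner makes at most $wKm^2$ false positives. By Lemma 1(ii), $\mathrm W(\mathcal H)=w+1$.

*A learner for the horizon $T=T_i'$.* Instances from stages $1,\dots,i$ are tasted once and memorized, at a cost of at most $n_i$. We discard these rounds from now on. On the other instances, the learner tastes if the instance is suspect or the round is *marked*. To define the marks, we first divide the instances into groups.

Let $\operatorname{dist}$ denote distance in the incidence graph, and draw $R$ uniformly from $[T^3]$. The *center* of $x_t$ is the earliest $x_s$ with $\operatorname{dist}(x_s,x_t)\le R$. It is known by round $t$, and is the same for all occurrences of an instance. By the girth condition, the ball of radius $R+1$ around a center $z$ induces a tree, which we root at $z$. An instance $x\ne z$ with center $z$ belongs to the *group* $(z,A)$, where the atom $A$ is its parent in this tree. An instance that is its own center forms a group by itself.

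Let $a=\lceil\sqrt{3T/(2w)}\rceil$. Independently in each group, draw $U$ uniformly from $[a]$ and mark the group's $U$-th round. After the first $a$ rounds of the group, use the following rule. If the round is the $j$-th occurrence of its instance, with $j\le a$, and no earlier occurrence was marked, mark it with probability $1/(a-j+1)$. By construction and induction on $j$:

- each round is marked with probability at most $1/a$;
- the first $j$ rounds of a group are all unmarked with probability $(1-j/a)_+$;
- the first $j$ occurrences of an instance are all unmarked with probability $(1-j/a)_+$.

*The mistake bound.* Fix the stream. The expected number of false positives is at most $T/a+wKm^2$.

Call $R$ *bad* if $R-\operatorname{dist}(x_s,x_t)\in\{0,1\}$ for some $s,t$. This has probability at most $2/T$, so it contributes at most $2$ expected mistakes. Fix a value of $R$ that is not bad. Then two presented instances at distance $2$ are within distance $R$ of exactly the same $x_s$, so they have the same center.

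Let $A$ be an atom of the target. Its presented instances have a common center $z$. At most one of them, say $x^*$, is the parent of $A$ in the tree rooted at $z$. The others form exactly the group $(z,A)$, and $x^*$ lies in a different group.

A false negative on $A$ requires that all rounds in $A$ so far, including the current one, are unmarked. Suppose that these are $j_1$ rounds of the group $(z,A)$ and $j_2$ occurrences of $x^*$. By independence and the AM–GM inequality, the probability of this is

$$\Bigl(1-\frac{j_1}a\Bigr)_+\Bigl(1-\frac{j_2}a\Bigr)_+\le\Bigl(1-\frac{j_1+j_2}{2a}\Bigr)_+^2 .$$

Summing over $j_1+j_2=1,2,\dots$ bounds the expected number of false negatives on $A$ by $\int_0^{2a}(1-\frac{s}{2a})^2\,ds=2a/3$. Altogether,

$$\mathrm M(T,\mathcal H)\le n_i+wKm^2+2+\frac Ta+\frac{2wa}3=\Bigl(\sqrt{8w/3}+o(1)\Bigr)\sqrt T$$

along the horizons $T=T_i'$. ∎

## 5 Rates for Deterministic Learners

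When $2\le\mathrm W(\mathcal H)<\infty$, the results of Raman et al. (2024) and Chase and Mehalel (2025) place $\mathrm M^{\det}(T,\mathcal H)$ between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. Both ends are known to occur. We show that every regular rate in between occurs too.

**Theorem 10 (Continuum of Rates).** *Let $g:\mathbb N\to[1,\infty)$ be nondecreasing, with $g(T)=O(\log T)$ and $g(T^2)=O(g(T))$. There is a class with $\mathrm W(\mathcal H)\le3$ and $\mathrm L(\mathcal H)\le7$ such that*

$$\mathrm M^{\det}(T,\mathcal H)=\Theta\bigl(\sqrt{T\,g(T)}\bigr).$$

The proof uses two lemmas. The first is proved in Appendix B.

**Lemma 11.** *There is a constant $K_0\ge3$ such that, for all integers $K\ge K_0$ and $n\ge K^{12}$, some family of $K$-element subsets of $[n]$ has the following properties.*

*(a) Every instance lies in at most $K^3$ members.*

*(b) In the incidence graph, any $v\le\sqrt n$ vertices span at most $3v/2$ edges.*

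*(c) Every $S\subseteq[n]$ with $|S|\le n\ln K/(4K)$ is disjoint from some member.*

The second lemma adapts the rule of Chase and Mehalel (2025). It replaces the number of experts by the number that predict $1$ in a single round, as in online covering (Buchbinder and Naor, 2009).

**Lemma 12.** *Consider a family of sets, called experts. Suppose that each presented instance lies in at most $\Lambda$ experts, which are revealed with it. Suppose also that the labels are given by a union of at most $q$ experts, where $q\ge1$. Then some deterministic learner makes $O(q\sqrt{T\ln(2\Lambda)})$ mistakes.*

*Proof.* Let $\eta=\sqrt{\ln(2\Lambda)/T}$. We may assume that $\eta\le1$. An expert is *alive* until one of its instances is observed to be negative. Let $r_e$ count the past rejected rounds whose instance lies in the expert $e$. Taste $x_t$ if and only if

$$\sum_{e\text{ alive},\;x_t\in e}(1+\eta)^{r_e}\ge2\Lambda .$$

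The potential $\sum_{e\text{ alive}}((1+\eta)^{r_e}-1)$ is nonnegative and starts at $0$. A rejection increases it by at most $2\Lambda\eta$, and a false positive decreases it by at least $\Lambda$. So there are at most $2\eta T$ false positives.

The experts that form the target stay alive. Each false negative increments $r_e$ for one of them, at a time when $(1+\eta)^{r_e}<2\Lambda$. So there are at most $q(1+2\ln(2\Lambda)/\eta)$ false negatives. ∎

*Proof of Theorem 10.* Put $K_n=\lceil K_0e^{\kappa g(n)}\rceil$. Choose $\kappa>0$ and $n_0$ so that $K_n^{12}\le n$ for all $n\ge n_0$. Then $\ln K_n=\Theta(g(n))$. For every power of two $n\ge n_0$, take the family of Lemma 11 with $K=K_n$ on its own set of instances, and call it *component $n$*. Let $\mathcal H$ be the union of these families.

*The dimensions.* By (b), two instances lie in at most six common hypotheses, since seven would give $14$ edges on $9$ vertices. Under full information, predict $1$ only on known positives until two distinct positives are known. After that, predict $1$ whenever some consistent hypothesis does. This makes at most two false negatives and five false positives. By Lemma 1(ii), $\mathrm W(\mathcal H)\le3$ and $\mathrm L(\mathcal H)\le7$.

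*Lower bound.* The function $f(n)=n\sqrt{\ln K_n}/K_n$ satisfies $n^{11/12}\le f(n)\le n$ and $f(2n)\le2f(n)$. So for large $T$, some component $n$ has $\sqrt T/2\le f(n)\le\sqrt T$. Then $\sqrt T/2\le n\le T$, and $K=K_n$ satisfies $\ln K=\Theta(g(T))$.

Show only instances of this component, each at least $\lfloor T/n\rfloor$ times, with label $0$. Any hypothesis from another component realizes this stream. Let $S$ be the set of tasted instances. If $|S|>n\ln K/(4K)$, the learner makes at least $\frac18\sqrt{T\ln K}$ mistakes. Otherwise, (c) gives a hypothesis of this component that is disjoint from $S$. If we label the stream by that hypothesis, the learner behaves in the same way. It then makes at least $K\lfloor T/n\rfloor\ge\frac12\sqrt{T\ln K}$ mistakes.

*Upper bound.* We run separate learners on the small and the large components. On all components with $n\le(8T)^4$ together, apply Lemma 12 with the hypotheses as experts. By (a), we can take $\ln\Lambda=O(g(T))$ and $q=1$. This costs $O(\sqrt{Tg(T)})$ mistakes.

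In each component with $n>(8T)^4$, maintain a set $V$ of vertices of the incidence graph, initially empty. When an instance arrives, add it and its neighbors to $V$. Then repeatedly add any vertex that has at least three neighbors in $V$.

Over the whole game, the first rule adds at most $s=\lfloor2Tn^{1/4}\rfloor<\sqrt n/4$ vertices, by (a). Suppose that the second rule ever adds an $(s+1)$-th vertex. At that moment, $V$ has at most $2s+1\le\sqrt n$ vertices and spans at least $3(s+1)$ edges, contradicting (b). So $|V|\le\sqrt n$ throughout.

After each update, orient the edges that have just become internal to $V$. Edges between new and old vertices point away from the new vertex. There are at most two such edges at each new vertex, since it was not added earlier. Edges among the new vertices can be oriented with out-degree at most three, because by (b) every subgraph of $V$ has a vertex of degree at most three. Thus every vertex has out-degree at most five for the whole game.

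As experts, take all singletons and, for each hypothesis $h$, the set of instances that point to $h$. All edges at $x_t$ are oriented before the prediction in round $t$, and $x_t$ lies in at most six experts. On the presented instances, the target is the union of its own expert and at most five singletons. Lemma 12 with $\Lambda=q=6$ bounds the total cost of the large components by $O(\sqrt T)$. ∎

## 6 Discussion and Open Questions

How much the Effective width determines depends on the model. For randomized learners against adaptive adversaries, it gives the leading constant. Against oblivious adversaries, it gives the value within a factor $\sqrt2$, and a leading constant need not exist. For deterministic learners, it does not give the rate.

Two gaps remain. First, we have shown that the lower constant in Theorem 2 is optimal only as $w\to\infty$.

**Question 1.** For fixed $w$, what is the infimum of $\liminf_T\mathrm M(T,\mathcal H)/\sqrt T$ over classes of Effective width $w+1$? Our results place it in $[c_w/\sqrt2,\sqrt{2w}]$.

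Second, some other parameter might approximate the oblivious value better than the Effective width does.

**Question 2.** Over classes with $2\le\mathrm W(\mathcal H)<\infty$, how large can the ratio of the limit superior to the limit inferior of $\mathrm M(T,\mathcal H)/\sqrt T$ be? Our results place the supremum in $[\sqrt{3/2},\sqrt2]$.

## A Proof of Lemma 9

Put $B=4m^3$ and $K=8m^2B$, and fix a target girth $G$. Draw a list of $Bn$ independent atoms from $\mu$, and let $n\to\infty$.

By Hoeffding's inequality, the frequency of a given event $E_{S,j}$ in the list is below $\mu(E_{S,j})-1/(2m)$ with probability at most $e^{-2mn}$. There are $m2^{mn}$ pairs $(S,j)$. So with probability $1-o(1)$, this happens for none of them.

Call an atom *bad* if one of its instances lies in at least $K$ other atoms, or if it lies on a cycle of length at most $G$. A given instance lies in at most $B$ other atoms in expectation. By Markov's inequality, the first condition has probability at most $mB/K=1/(8m)$.

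An atom contains two given instances with probability at most $n^{-2}$. Hence the expected number of cycles of length $2r$ is at most $(Bn)^r(mn)^rn^{-2r}=(Bm)^r$, which does not depend on $n$. The expected fraction of bad atoms is therefore at most $1/(8m)+o(1)$. With probability at least $3/4-o(1)$, this fraction is at most $1/(2m)$.

Fix a list with both properties. Replace every bad atom by the empty set, and let $\nu$ be uniform on the list. Each frequency falls by at most $1/(2m)$, so the gadget is hard. Its girth exceeds $G$, and every instance lies in at most $K$ atoms. ∎

## B Proof of Lemma 11

Form $n$ independent random sets, each from $K$ independent uniform draws from $[n]$. We show that, for large $K_0$, each of the following three events fails with probability at most $1/4$.

*Many sets avoid every small $S$.* Let $\sigma=\ln K/(4K)$ and $|S|\le\sigma n$. A random set avoids $S$ with probability at least $(1-\sigma)^K\ge K^{-1/2}$. By the Chernoff bound, at least $n/(2\sqrt K)$ sets avoid $S$, except with probability $e^{-n/(8\sqrt K)}$. The number of choices of $S$ is at most $(e/\sigma)^{\sigma n}=\exp(O(n\ln^2K/K))$, so a union bound applies.

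*Few sets are bad.* Call a set *bad* if two of its draws coincide, or if one of its elements lies in at least $K^3$ other sets. An element lies in at most $K$ other sets in expectation. So a set is bad with probability at most $K^2/n+K\cdot K/K^3\le2/K$. By Markov's inequality, with probability at least $3/4$ the number of bad sets is at most $8n/K<n/(2\sqrt K)$.

*Property (b) holds.* Any $r$ given edges of the incidence graph are all present with probability at most $(K/n)^r$. Fix $v\le\sqrt n$ and put $r=\lfloor3v/2\rfloor+1$. The probability that some $v$ vertices span at least $r$ edges is at most

$$\binom{2n}v\binom{\lfloor v^2/4\rfloor}{r}\Bigl(\frac Kn\Bigr)^r\le\Bigl(\frac{6n}v\Bigr)^v\Bigl(\frac{vK}{2n}\Bigr)^{3v/2}\le\bigl(3K^{3/2}n^{-1/4}\bigr)^v\le\bigl(3K^{-3/2}\bigr)^v .$$

The sum over $v\ge1$ is at most $1/4$.

Fix an outcome in which all three events hold, and delete the bad sets and any duplicates. The remaining sets have $K$ elements each and satisfy (a) and (b). For every small $S$, more sets avoid $S$ than are bad, so (c) holds as well. ∎
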